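\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\nn}{\mathsf n}
\newcommand{\Epi}{\mathcal Epi_{loc}}
\newcommand{\dH}{d_{\mathscr H}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bdr}{bdr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\exc}{exc}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of a Corrected Uniqueness Theorem for Weak Epigraphical Solutions on Infinite Horizon}
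\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basco stated a uniqueness theorem for weak epigraphical solutions, vanishing at infinity, of state-constrained Hamilton-Jacobi-Bellman equations. The Hamiltonian is measurable in time, Lipschitz in the state and convex in the gradient. It satisfies a bound and an outward pointing condition on the boundary, and the epigraphs of the solutions move continuously with locally bounded variation. The Cantor function shows that the statement is false as it stands. We prove it with one correction: the exceptional times must also be negligible for the variation of the epigraph. When the constraint set is not the whole space, this discards exactly the solutions that differ from the value function. The proof iterates one mean value inequality, forward and backward in time, and calls on no representation, viability or neighboring feasible trajectory theorem.
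\end{abstract}

\end{frontmatter}

\section{Introduction}

The viscosity solutions of Crandall and Lions \cite{CL} give uniqueness for first-order Hamilton-Jacobi equations among continuous functions. Value functions of constrained control problems, however, are often only lower semicontinuous. For convex Hamiltonians, Barron and Jensen \cite{BJ} and Frankowska \cite{F} recovered uniqueness in that class by requiring equality on subgradients. Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR} treated time-measurable data. They impose the equation, at almost every time, on the normals to the epigraph, and they require the tube $t\mapsto\epi u(t,\cdot)$ to be absolutely continuous.

On infinite horizon, with a closed constraint set $\Omega\subset\R^n$, the problem reads
\begin{gather}
-u_t+h(t,x,-u_x)=0\quad\text{in }]0,+\infty[\times\Omega,\label{hjb}\\
\lim_{t\to+\infty}\ \sup_{x\in\Omega}|u(t,x)|=0.\label{van}
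\end{gather}
Basco and Frankowska \cite{BF} proved uniqueness for locally absolutely continuous tubes when $h$ comes from a control system with an outward pointing condition and a running cost bounded below by an integrable function. Basco \cite{Brep} and Misztela and Plaskacz \cite{MP} handled abstract convex Hamiltonians by first representing them through a control system. Theorem 3.3 of Basco \cite{B} drops the lower bound and asserts uniqueness for continuous tubes of locally bounded variation. Its proof combines a representation theorem, a measurable viability theorem based on the Scorza-Dragoni property, and a neighboring feasible trajectory theorem based on Filippov's theorem.

That theorem is false as stated. A tube of bounded variation can do all of its moving on a Lebesgue null set of times, where the equation says nothing (Example \ref{cantor}). We therefore prove it with ``almost every time'' referring both to Lebesgue measure and to the variation of the tube (Theorem \ref{main}). No hypothesis on the Hamiltonian or on $\Omega$ is added, and several are dropped. The new requirement is automatic if the equation holds at every time, or if the tube is locally absolutely continuous. For $\Omega\ne\R^n$ we also show that it is necessary for a solution to equal the value function.

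The proof rests on a single inequality for Hamiltonians independent of the state (Lemma \ref{mvi}). It is a time-measurable relative of the mean value inequalities of Subbotin \cite{S} and Clarke and Ledyaev \cite{CLe}. We obtain it by taking Hopf's formula \cite{H} as a test function and, as in \cite{FPR}, differentiating a minimum along the tube. Iterated forward in time, it produces an arc whose cost is at most $u$; a similar iteration for continuous supersolutions appears in \cite[Lemma 4.3]{CC}. Iterated backward, it shows that no arc costs less than $u$. This division into two inequalities is that of \cite{BF,B}, and the correction of velocities near the boundary comes from \cite{FM} and the Appendix of \cite{B}. Here the correction is applied to finitely many points, so no differential inclusion has to be solved.

Section 2 lists the textbook facts that we use. Section 3 contains the counterexample and the theorem, and Section 4 the proof. The Appendix treats $\Omega=\R^n$, where the hypotheses do not make $h$ locally integrable in time.

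\section{Preliminaries and Notations}

We write $B(x,r)$ for a closed ball, $\mu$ for Lebesgue measure, and $[s,t]$ for the interval between $s$ and $t$, in either order. The excess is $\exc(A|A')=\sup_{a\in A}\dist(a,A')$, with value $0$ if $A=\emptyset$, and $\dH$ is the Hausdorff distance. The contingent cone to $A$ at $x$ is $\mathscr T_A(x)$, its negative polar is $\mathscr T_A(x)^-$, and the limiting normal cone is $\mathscr N_A(x)$. For a function $u(t,x)$ we put
\[
\partial u(t,x)=\{(p_t,p_x)\mid(p_t,p_x,-1)\in\mathscr T_{\epi u}(t,x,u(t,x))^-\}
\]
where $u$ is finite, and $\partial u=\emptyset$ elsewhere. This is the Fr\'echet subdifferential. An \emph{arc} is a locally absolutely continuous curve, and $f^*$ is the Fenchel transform of $f$.

\begin{enumerate}[label=\textbf{F.\arabic*}]
\item (Convexity, \cite[\S\S10, 12, 13, 16]{R}.) Let $f:\R^n\to\R$ be convex and $c\ge0$. Then $f^{**}=f$ and $(f+c|\cdot|)^*(v)=\min_{B(v,c)}f^*$. If $|f|\le c(1+|\cdot|)$, then $f$ is $c$-Lipschitz, $f^*\ge-c$ and $\dom f^*\subset B(0,c)$. Finite convex functions that converge to $f$ on a dense set converge locally uniformly.
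\item (Measurable selection, \cite[Theorem III.22]{CV}.) A Lebesgue$\,\otimes\,$Borel measurable subset of $[a,b]\times\R^n$ with non-empty sections contains the graph of a Lebesgue measurable function.
\item (De la Vall\'ee Poussin's decomposition, \cite[Chapter IV, \S9]{Sa}.) If $f$ is continuous and of bounded variation on $[a,b]$, then
\[
f(b)-f(a)\le\int_a^bf'\,dt+|df|(\{f'=+\infty\}).
\]
\end{enumerate}

\section{The Main Result}

Let $\Omega\subset\R^n$ be closed and non-empty, and let $H:[0,+\infty[\times\R^n\times\R^n\times\R\to\R$. Put
\[
h(t,x,p)=H(t,x,p,1),\qquad L(t,x,\cdot)=h(t,x,\cdot)^*.
\]
The next two definitions are those of \cite{B}, with absolute continuity as in \cite{FPR,BF}.

\begin{definition}[Weak Epigraphical Solution]
Let $u:[0,+\infty[\times\Omega\to\R\cup\{\pm\infty\}$ be lower semicontinuous. \emph{The equation holds at time $t$} if, whenever $u(t,x)$ is finite and $(p_t,p_x,p_z)\in\mathscr T_{\epi u}(t,x,u(t,x))^-$,
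\begin{equation}\label{sol}
-p_t+H(t,x,-p_x,-p_z)\ge0,\quad\text{with equality if }x\in\inte\Omega .
\end{equation}
We call $u$ a \emph{weak epigraphical solution} if the equation holds at $\mu$-a.e.\ time.
\end{definition}

\begin{definition}[Tubes of Locally Bounded Variation]
Put $E(t)=\epi u(t,\cdot)$ and, for compact $K\subset\R^{n+1}$,
\[
d_K(s,t)=\exc(E(s)\cap K|E(t))\vee\exc(E(t)\cap K|E(s)).
\]
A lower semicontinuous $u$ belongs to $\Epi$ if $E$ has non-empty values, is Painlev\'e-Kuratowski continuous, and on each compact interval the sums $\sum_id_K(t_i,t_{i+1})$ are bounded over all partitions and all $K$. The last condition says that $E$ has locally bounded variation for $\dH$.

The tube $E$ is \emph{locally absolutely continuous} if, for each $K$ and each compact interval, $\sum_id_K(s_i,t_i)$ tends to $0$ with the total length of the non-overlapping subintervals $[s_i,t_i]$.
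\end{definition}

Let $N(y;\eta)$ be the set of unit vectors that lie in $\mathrm{cl\,co}\,\mathscr N_\Omega(y')$ for some $y'\in\bdr\Omega\cap B(y,\eta)$. We use the following part of the hypotheses of \cite{B}.

\begin{enumerate}
\item[\textbf{H.1}] $h$ is Lebesgue measurable in $t$ and convex in $p$.
\item[\textbf{H.2}] There are $\sigma,\sigma_P:[0,+\infty[\to[0,+\infty[$, with $\sigma$ locally integrable and $\sigma_P$ measurable, such that for all values of the arguments
\begin{align*}
|h(t,x,p)-h(t,y,p)|&\le\sigma(t)(1+|p|)|x-y|,\\
|h(t,x,p)-h(t,x,p')|&\le\sigma_P(t)(1+|x|)|p-p'|.
\end{align*}
\item[\textbf{C.1}] There is a locally integrable $\sigma_{bdr}\ge0$ with $|v|+|L(t,y,v)|\le\sigma_{bdr}(t)$ for a.e.\ $t$, all $y\in\bdr\Omega$ and all $v\in\dom L(t,y,\cdot)$.
\item[\textbf{C.2}] There are $\eta,r>0$ and $M\ge0$ with the following property, for a.e.\ $t$ and all $y\in\bdr\Omega$. If $v\in\dom L(t,y,\cdot)$ and $\ps{\nn}{v}\le0$ for some $\nn\in N(y;\eta)$, then some $w\in\dom L(t,y,\cdot)\cap B(v,M)$ satisfies
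\[
\ps{\nn}{w}\ge r\quad\text{and}\quad\ps{\nn}{w-v}\ge r\qquad\forall\,\nn\in N(y;\eta).
\]
\end{enumerate}

Suppose that $\Omega\ne\R^n$ and pick $x_*\in\bdr\Omega$. By \textbf{C.1} and \textbf{F.1}, $|h(t,x_*,p)|\le\sigma_{bdr}(t)(1+|p|)$. Hence, with $\rho=(1+|x_*|)(\sigma+\sigma_{bdr})$, for a.e.\ $t$
\begin{equation}\label{growth}
\begin{aligned}
|h(t,x,p)|&\le\rho(t)(1+|x|)(1+|p|),\\
|h(t,x,p)-h(t,y,p)|&\le\rho(t)(1+|p|)|x-y|.
\end{aligned}
\end{equation}
In particular $L(t,x,v)\ge-\rho(t)(1+|x|)$, and we can define the value function
\[
\alpha(t,x)=\inf\Big\{\liminf_{T\to+\infty}\int_t^TL(s,\xi,\xi')\,ds\ \Big|\ \xi:[t,+\infty[\to\Omega\text{ an arc},\ \xi(t)=x\Big\}.
\]

Theorem 3.3 of \cite{B} claims that only one weak epigraphical solution in $\Epi$ satisfies \eqref{van}. Its hypotheses are stronger than those above. They include homogeneity of $H$ in $(p,q)$, versions of \textbf{H.1-2} for all $q>0$, an upper bound on the Fenchel transform, existence of the limits in the definition of $\alpha$, and finiteness of $\alpha$. The following example satisfies all of them.

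\begin{example}\label{cantor}
Let $\Omega=]-\infty,0]$ and $H(t,x,p,q)=|p|$. The Fenchel transform is $0$ on $[-1,1]$ and $+\infty$ elsewhere. So $\alpha=0$, \textbf{C.1} holds with $\sigma_{bdr}=1$, and \textbf{C.2} holds with $w=r=\eta=1$ and $M=2$. Let $c$ be one minus the Cantor function on $[0,1]$, extended by $0$, and put $u(t,x)=c(t)$. Then \eqref{van} holds, and $u\in\Epi$ because $\dH(E(s),E(t))=|c(s)-c(t)|$.

For $t$ outside the Cantor set, $u$ is locally constant. Every normal then has $p_t=0$, and also $p_x=0$ if $x<0$, so \eqref{sol} holds. Thus $u$ and $0$ are two different solutions. The step of \cite{B} that fails is the viability result (Proposition 4.4 and Corollary 4.5 there), as the tube $t\mapsto\{c(t)\}$ and the equation $x'=0$ show.
\end{example}

To state the correction we measure the motion of the tube. For $u\in\Epi$ consider Busemann's distance
\[
\mathbf d(s,t)=\sup_{X\in\R^{n+1}}e^{-|X|}\,|\dist(X,E(s))-\dist(X,E(t))|\le\dH(E(s),E(t)).
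\]
On a compact time interval, the projections onto $E(t)$ of the points of $B(0,R)$ stay in a compact set $K$. Therefore
\begin{equation}\label{bus}
\mathbf d(s,t)\le d_K(s,t)+e^{-R}\dH(E(s),E(t)).
\end{equation}
Continuity of $E$ gives $d_K(s,t)\to0$ as $t\to s$ \cite[Theorem 4.10]{RW}. So $E$ is a continuous path of locally finite length for $\mathbf d$, and its length defines a locally finite measure $\nu_u$ on $[0,+\infty[$ without atoms. The correction is the condition
\begin{equation}\label{N}
\text{the equation holds at $\nu_u$-a.e.\ time.}\tag{N}
\end{equation}

\begin{theorem}\label{main}
Assume \textbf{\textup{H.1-2}} and \textbf{\textup{C.1-2}}. Then at most one weak epigraphical solution $u\in\Epi$ satisfies \eqref{van} and \eqref{N}.

If moreover $\Omega\ne\R^n$, the following are equivalent for every weak epigraphical solution $u\in\Epi$ satisfying \eqref{van}:
\begin{enumerate}[label=\textup{(\roman*)}]
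\item \eqref{N} holds;
\item $u=\alpha$;
\item the tube of $u$ is locally absolutely continuous.
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}[label=(\alph*)]
\item Since $\nu_u$ has no atoms, uniqueness holds in the whole class $\Epi$ if the equation is imposed at all but countably many times.
\item We read ``only one'' in \cite{B} as uniqueness, which is what its abstract announces and its proof addresses. Existence cannot be added to Theorem \ref{main}. Indeed, $\Omega=]-\infty,0]$ and $H=\max\{0,p+q\}$ satisfy the hypotheses, with $L(t,x,v)=-v$ on the domain $[0,1]$, and $\alpha(t,x)=x$ violates \eqref{van}. For existence under further assumptions see \cite{BF,MP}.
\end{enumerate}
\end{remark}

\section{Proofs}

Functions on $\Omega$ are extended by $+\infty$ to $\R^n$, which does not change their epigraphs.

\subsection{A Mean Value Inequality}

Call a lower semicontinuous $u:[a,b]\times\R^n\to\R\cup\{+\infty\}$ \emph{tame over} a set $Q\subset\R^n$ if there is a finite measure $\nu$ on $[a,b]$, without atoms, such that:
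\begin{enumerate}[label=\textbf{T.\arabic*}]
\item $\dist(X,E(t))\le e^{|X|}\nu([s,t])$ for all $s,t$ and all $X\in E(s)$;
\item for $\nu$-a.e.\ $t$, no $y\in Q$ with $u(t,y)$ finite has $(1,0,0)\in\mathscr T_{\epi u}(t,y,u(t,y))^-$.
\end{enumerate}

\begin{lemma}\label{mvi}
Let $u$ be tame over $B=B(x,\eps)$, with $u(a,x)<+\infty$. Let $g(t,p)$ be measurable in $t$ and convex in $p$, with $|g(t,p)|\le\beta(t)(1+|p|)$ and $\int_a^b\beta<\eps$. Suppose that, for a.e.\ $t$,
\begin{equation}\label{super}
p_t\le g(t,-p_x)\qquad\forall\,y\in B,\ \forall\,(p_t,p_x)\in\partial u(t,y).
\end{equation}
Then there is $x'$ with $|x'-x|\le\int_a^b\beta$ such that
\begin{equation}\label{mv}
u(b,x')+\ps{p}{x'-x}-\int_a^bg(t,p)\,dt\le u(a,x)\qquad\forall\,p\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Put $c=u(a,x)$ and $m=\int_a^b\beta$. For $\lambda>0$ consider Hopf's function
\[
\phi(t,y)=\max_{p\in\R^n}\Big\{\ps{p}{y-x}-\int_a^tg(\tau,p)\,d\tau-\frac{|p|^2}{2\lambda}\Big\}.
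\]
The maximizer $P(t,y)$ is unique and bounded on $[a,b]\times B$, hence continuous there. Using $p'=P(t,y')$ as a competitor for $\phi(s,y)$ gives
\begin{equation}\label{phi}
\phi(t,y')-\phi(s,y)\le\ps{p'}{y'-y}-\int_s^tg(\tau,p')\,d\tau .
\end{equation}
Also $\phi(a,x)=0$ and $\phi(t,y)\ge\frac\lambda2(|y-x|-m)_+^2-m$. Fix $\eps'\in]m,\eps[$. Since $u$ is bounded below on $[a,b]\times B$, for large $\lambda$ we have $u+\phi>c+1$ wherever $\eps'\le|y-x|\le\eps$. For such $\lambda$ define
\[
\psi(t)=(c+1)\wedge\min_{y\in B}\,(u+\phi)(t,y).
\]
We show that $\psi(b)\le\psi(a)$. Constants may depend on $\lambda$.

\textsc{Step 1 (Bounded variation).} If $\psi(s)<c+1$, a minimizer $y$ lies in $B(x,\eps')$, and $(y,u(s,y))$ lies in a bounded set independent of $s$. By \textbf{T.1}, $E(t)$ has a point $(y',z')$ within $C\nu([s,t])$ of $(y,u(s,y))$. When $|t-s|$ is small, uniformly in $s$, we have $y'\in B$, and \eqref{phi} gives
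\[
\psi(t)\le z'+\phi(t,y')\le\psi(s)+C'\Big(\nu([s,t])+\int_{[s,t]}\beta\Big).
\]
The resulting bound on $\psi(t)$ is trivial if $\psi(s)=c+1$. So $\psi$ is continuous and of bounded variation, with $|d\psi|\le C'(\nu+\beta\mu)$.

\textsc{Step 2 (Finite derivatives).} If $\psi(s)<c+1$ and $y$ is a minimizer, then by \eqref{phi}, for all $t$ and all $y'\in B$,
\begin{equation}\label{touch}
u(t,y')-u(s,y)\ge\psi(t)-\psi(s)+\int_s^tg(\tau,p')\,d\tau-\ps{p'}{y'-y}.
\end{equation}
For a.e.\ $s$ the derivative $\psi'(s)$ exists, and the convex functions $\frac1{t-s}\int_s^tg(\tau,\cdot)\,d\tau$ converge to $g(s,\cdot)$ at all rational points as $t\to s$. By \textbf{F.1} they converge locally uniformly. Moreover $p'\to p:=P(s,y)$ as $(t,y')\to(s,y)$. Thus \eqref{touch} yields
\[
(\psi'(s)+g(s,p),-p)\in\partial u(s,y),
\]
and \eqref{super} gives $\psi'(s)\le0$. If instead $\psi(s)=c+1$, then $s$ is a maximum point and $\psi'(s)=0$. Hence $\psi'\le0$ a.e.

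\textsc{Step 3 (Infinite derivatives).} Let $C_0=1+\max|P|$ and $f(t)=\psi(t)-C_0\int_a^t\beta$. Suppose that $f'(s)=+\infty$ at some $s\in]a,b[$. Then $\psi(s)<c+1$, and \eqref{touch} gives
\[
u(t,y')-u(s,y)+C_0|y'-y|\ge f(t)-f(s)\qquad(t>s,\ y'\in B).
\]
So no contingent vector to $\epi u$ at $(s,y,u(s,y))$ has a positive time component, that is, $(1,0,0)$ is in the polar cone. By \textbf{T.2}, the Lebesgue null set $\{f'=+\infty\}$ is $\nu$-null, and by Step 1 it is $|df|$-null. Applying \textbf{F.3} to $f$ gives $\psi(b)-\psi(a)\le\int_a^b\psi'\le0$.

Since $\psi(a)\le c$, some $y_\lambda\in B$ satisfies $(u+\phi)(b,y_\lambda)\le c$. This is \eqref{mv} up to the term $|p|^2/2\lambda$. By lower semicontinuity, any cluster point $x'$ of $y_\lambda$ as $\lambda\to+\infty$ satisfies \eqref{mv}. Letting $p$ tend to infinity in the direction $x'-x$ gives $|x'-x|\le m$.
\end{proof}

\begin{corollary}\label{forward}
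Let $h$ be any Hamiltonian satisfying \textbf{\textup{H.1}} and \eqref{growth} on $[a,b]$ with $\rho$ integrable, and let $L$ be its Fenchel transform. Let $u$ be tame over $\R^n$ and equal to $+\infty$ outside $\Omega$. Suppose that $p_t\le h(t,y,-p_x)$ on $\partial u(t,y)$ for a.e.\ $t$ and all $y$. If $u(a,x)<+\infty$, there is an arc $\xi:[a,b]\to\Omega$ with $\xi(a)=x$ and
\[
u(b,\xi(b))+\int_a^bL(t,\xi,\xi')\,dt\le u(a,x).
\]
\end{corollary}

\begin{proof}
By concatenation we may assume $\int_a^b\rho\le1/3$. Put $\beta=3(1+|x|)\rho$. Cut $[a,b]$ into $2^k$ equal intervals $I_j=[t_j,t_{j+1}]$, and for large $k$ choose $\eps_k\to0$ with $\max_j\int_{I_j}\beta<\eps_k\le1$. Starting from $x_0=x$, apply Lemma \ref{mvi} successively on $I_j\times B(x_j,\eps_k)$ with
\[
g_j(t,p)=h(t,x_j,p)+\eps_k\rho(t)(1+|p|).
\]
Inductively $|x_j-x|\le\int_a^{t_j}\beta\le1+|x|$, so $|g_j|\le\beta(1+|p|)$ as required. We obtain points $x_j\in\Omega$ with $|x_{j+1}-x_j|\le\int_{I_j}\beta$ and
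\begin{equation}\label{euler}
u(t_{j+1},x_{j+1})+\ps{p}{x_{j+1}-x_j}-\int_{I_j}g_j(t,p)\,dt\le u(t_j,x_j)\qquad\forall\,p.
\end{equation}
By the Arzel\`a-Ascoli theorem, a subsequence of the polygons through the points $(t_j,x_j)$ converges uniformly to an arc $\xi$ in $\Omega$ with $|\xi'|\le\beta$.

Let $p(\cdot)$ be a step function on a fixed dyadic partition. Sum \eqref{euler} over $j$, with $p$ the value of $p(\cdot)$ on $I_j$. The scalar products telescope on each interval of constancy, and $k\to\infty$ gives
\[
u(b,\xi(b))+\int_a^b\big(\ps{p(t)}{\xi'(t)}-h(t,\xi(t),p(t))\big)\,dt\le u(a,x).
\]
By dominated convergence this holds for all bounded measurable $p(\cdot)$. Let $p(t)$ maximize the integrand among the first $i$ rational vectors. As $i\to\infty$ the integrand increases to $L(t,\xi,\xi')$, and monotone convergence concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

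Let $u\in\Epi$ be a weak epigraphical solution satisfying \eqref{van} and \eqref{N}. Each $E(t)$ is at finite Hausdorff distance from the epigraph of a bounded function $u(T,\cdot)$, so $u>-\infty$. Property \textbf{T.1} holds with $\nu=\nu_u$ by the definition of $\mathbf d$.

At a time when the equation holds, $(1,0,0)$ is never a normal, since its large multiples would violate \eqref{sol}. At interior points the equality in \eqref{sol} excludes $(-1,0,0)$ as well. So, on every compact time interval, \emph{$u$ is tame over $\R^n$ and its time reversal is tame over $\inte\Omega$}. This is the only use of \eqref{N}.

From now on $\Omega\ne\R^n$; the other case is in the Appendix. Parts \textbf{(A)} and \textbf{(B)} prove (i)$\Rightarrow$(ii), and hence uniqueness. Part \textbf{(C)} proves the remaining implications.

\medskip
\textbf{(A)}: $\alpha\le u$. Let $u(t,x)<+\infty$. Corollary \ref{forward} on consecutive unit intervals gives an arc $\xi$ in $\Omega$ with $\xi(t)=x$ and
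\[
\int_t^{t+k}L(s,\xi,\xi')\,ds\le u(t,x)-u(t+k,\xi(t+k))\qquad\forall\,k\in\mathbb N.
\]
By \eqref{van}, $\alpha(t,x)\le u(t,x)$.

\medskip
\textbf{(B)}: $u\le\alpha$. Backward steps are available only in the interior, so we need a way to stay there.

\begin{lemma}\label{cone}
Let $\bar x\in\Omega$, and let $N$ be the compact set of unit limiting normals to $\Omega$ at points of $\bdr\Omega\cap B(\bar x,\eta/2)$. Let $c,d\ge0$ and $|y-\bar x|+|e|+c+d\le\eta/4$. If $B(y,d)\subset\Omega$ and $\ps{\nn}{e}\ge c$ for all $\nn\in N$, then $B(y-e,c+d)\subset\Omega$.
\end{lemma}

\begin{proof}
Write a point of the last ball as $y'-e'$ with $y'\in B(y,d)$ and $e'\in B(e,c)$, so that $\ps{\nn}{e'}\ge0$ on $N$. The function $f(\tau)=\dist(y'-\tau e',\Omega)$ is Lipschitz on $[0,1]$ and $f(0)=0$. Suppose that $f(\tau)>0$ and $f'(\tau)$ exists. A projection of $y'-\tau e'$ onto $\Omega$ lies in $B(\bar x,\eta/2)$, so the unit vector $\nn$ pointing from it to $y'-\tau e'$ belongs to $N$. Then $f'(\tau)=-\ps{\nn}{e'}\le0$. Hence $f\equiv0$.
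\end{proof}

In particular $\inte\Omega$ is dense in $\Omega$. Indeed, let $\bar x\in\bdr\Omega$, and take $v\in\dom L(t,\bar x,\cdot)$ at a time when \textbf{C.2} holds. Either $v$ or the corresponding $w$ is a vector $e$ with $\min_N\ps{\nn}{e}>0$, and then $\bar x-\tau e\in\inte\Omega$ for small $\tau>0$. Consequently the function
\[
u^\circ(t,x)=\lim_{\kappa\to0+}\ \inf\{u(t,y)\mid y\in\inte\Omega\cap B(x,\kappa)\}
\]
satisfies $u(t,x)\le u^\circ(t,x)\le\sup_\Omega|u(t,\cdot)|$ on $\Omega$. We claim that, for every arc $\xi:[a,b]\to\Omega$ with $\ell_0=L(\cdot,\xi,\xi')$ integrable,
\begin{equation}\label{back}
u^\circ(a,\xi(a))\le u^\circ(b,\xi(b))+\int_a^b\ell_0 .
\end{equation}
Letting $b\to+\infty$ and using \eqref{van} then gives $u\le\alpha$.

To prove \eqref{back}, put $\beta=|\xi'|+|\ell_0|+\sigma_{bdr}+2\eta\sigma+M+r$. After subdividing we may assume
\[
\int_a^b\beta\le\frac\eta8,\qquad\theta:=\int_a^b\sigma\le\frac{r}{8(r+M)},\qquad u^\circ(b,\xi(b))<+\infty .
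\]
Take $N$ as in Lemma \ref{cone} for $\bar x=\xi(b)$, and write $D(y)=\dist(y,\R^n\setminus\Omega)$. Let $0<\kappa\le\eta/24$, and let $x_0\in\inte\Omega\cap B(\bar x,\kappa)$ with $u(b,x_0)<+\infty$. Put $\delta=\kappa\wedge D(x_0)$. Choose $b=t_0>t_1>\dots>t_J=a$ with $\int_{I_j}\beta<\delta/4$ on each $I_j=[t_{j+1},t_j]$.

\textsc{Step 1 (A backward chain in the interior).} We construct points $x_j$ with $u(t_j,x_j)<+\infty$ and
\begin{equation}\label{ind}
|x_j-x_0|\le\int_{t_j}^b\beta,\qquad D(x_j)\ge\frac{3\delta}4-2\delta\int_{t_j}^b\sigma\ge\frac\delta2 .
\end{equation}
Given $x_j$, let $y_j=x_j$ if $D(x_j)\ge\delta$. Otherwise let $y_j$ be a boundary point nearest to $x_j$. Then $|y_j-\bar x|\le\eta/4$, so $N\subset N(y_j;\eta)$.

Taking Fenchel transforms in the first inequality of \textbf{H.2} and using \textbf{F.1-2}, we find a measurable $v$ on $I_j$ such that, a.e.,
\begin{equation}\label{v}
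|v-\xi'|\le\sigma|y_j-\xi|,\qquad L(\cdot,y_j,v)\le\ell_0+\sigma|y_j-\xi|.
\end{equation}
If $D(x_j)\ge\delta$, let $A_j=\emptyset$. Otherwise let $A_j$ be the set of $s\in I_j$ with $\min_N\ps{\nn}{v(s)}\le0$. On $A_j$, select $w(s)$ measurably as in \textbf{C.2} at the point $y_j$, and put $\ell=\sigma_{bdr}$. On $I_j\setminus A_j$ put $w=v$ and $\ell=\ell_0+\sigma|y_j-\xi|$. By \textbf{C.1} and \eqref{v}, $L(\cdot,y_j,w)\le\ell$ a.e.\ on $I_j$.

The ball $B(x_j,\delta/4)$ lies in $\inte\Omega\cap B(y_j,2\delta)$. For $y$ in this ball and a.e.\ $s\in I_j$,
\[
-h(s,y,p)\le g(s,p):=\ell(s)-\ps{p}{w(s)}+2\delta\sigma(s)(1+|p|)\qquad\forall\,p,
\]
and $|g|\le\beta(1+|p|)$. The equality in \eqref{sol} gives $-p_t\le g(s,-p_x)$ on $\partial u(s,y)$. So Lemma \ref{mvi} applies to the time reversals of $u$ and $g$ on $I_j$. It yields a point $x_{j+1}$ with $|x_{j+1}-x_j|\le\int_{I_j}\beta$. Taking $|p|\to\infty$ and $p=0$ in \eqref{mv}, we get
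\begin{equation}\label{step}
\begin{aligned}
\Big|x_{j+1}-x_j+\int_{I_j}w\Big|&\le2\delta\int_{I_j}\sigma,\\
u(t_{j+1},x_{j+1})&\le u(t_j,x_j)+\int_{I_j}(\ell+2\delta\sigma).
\end{aligned}
\end{equation}
If $D(x_j)\ge\delta$, then $D(x_{j+1})\ge3\delta/4$. Otherwise, a.e.\ on $I_j$, $\ps{\nn}{w}\ge0$ for all $\nn\in N$. Lemma \ref{cone} then gives $D(x_j-\int_{I_j}w)\ge D(x_j)$, so $D(x_{j+1})\ge D(x_j)-2\delta\int_{I_j}\sigma$. In both cases \eqref{ind} holds for $j+1$.

\textsc{Step 2 (The chain stays near $\xi$).} Corrections move the chain inward, and they occur only near the boundary, so there can be few of them. To quantify this, put $A=\bigcup_jA_j$ and
\[
\Delta=\max_j|x_j-\xi(t_j)|,\qquad m_j=\mu(A\cap[t_j,b]),\qquad e_j=\int_{t_j}^b(w-v).
\]
On $I_j$ we have $|y_j-\xi|\le\Delta+2\delta$. Summing the first inequalities of \eqref{v} and \eqref{step} gives
\begin{equation}\label{track}
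|x_j-(\xi(t_j)-e_j)|\le\kappa+\theta(\Delta+4\delta)\le2\kappa+\theta\Delta .
\end{equation}
By \textbf{C.2}, $|e_j|\le Mm_j$ and $\ps{\nn}{e_j}\ge rm_j$ on $N$. Lemma \ref{cone} gives $D(\xi(t_j)-e_j)\ge rm_j$, and so $rm_j\le D(x_j)+2\kappa+\theta\Delta$. For the last $j$ with $A_j\ne\emptyset$, if there is one, we have $D(x_j)<\kappa$ and $r\mu(I_j)<\kappa$. Hence
\[
r\mu(A)\le4\kappa+\theta\Delta .
\]
Inserting this in \eqref{track},
\[
\Delta\le2\kappa+\theta\Delta+M\mu(A)\le\Big(1+\frac Mr\Big)(4\kappa+\theta\Delta)\le4\Big(1+\frac Mr\Big)\kappa+\frac\Delta8 .
\]
So $\Delta$ and $\mu(A)$ are at most $C\kappa$, where $C$ depends only on $M$ and $r$. Finally, summing the second inequality of \eqref{step},
\[
u(a,x_J)\le u(b,x_0)+\int_a^b\ell_0+\int_A\beta+\theta(\Delta+4\delta),
\]
where $x_J\in\inte\Omega\cap B(\xi(a),C\kappa)$. Let $\kappa\to0$, choosing $x_0$ so that $u(b,x_0)\to u^\circ(b,\xi(b))$. This proves \eqref{back}, and with it $u=\alpha$.

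\medskip
\textbf{(C)}: (ii)$\Rightarrow$(iii)$\Rightarrow$(i). We no longer assume \eqref{N}. If (iii) holds, then \eqref{bus} with $R$ large shows that $E$ is locally absolutely continuous for $\mathbf d$. So $\nu_u\ll\mu$, which gives (i).

Now let $u=\alpha$. Fix $x\in\Omega$ and $s<t$ with $\int_s^t\rho\le1/2$, and put $\omega=2(1+|x|)\int_s^t\rho$. An arc of finite cost on $[s,t]$ that passes through $x$ satisfies $|\xi'|\le\rho(1+|\xi|)$, hence $1+|\xi|\le2(1+|x|)$. So its length is at most $\omega$ and its cost is at least $-\omega$. If $(x,z)\in E(s)$, following arcs of total cost at most $z+\eps$ and letting $\eps\to0$ gives $\dist((x,z),E(t))\le2\omega$.

For the other direction, note that for a.e.\ $\tau$
\[
h(\tau,y,p)+\rho(\tau)(1+|y|)\ge0\qquad\forall\,y\in\Omega,\ \forall\,p\in\mathscr T_\Omega(y)^- .
\]
For $p=0$ this follows from \eqref{growth}. For $p\ne0$ we have $y\in\bdr\Omega$, \textbf{C.2} provides $v\in\dom L(\tau,y,\cdot)$ with $\ps pv\ge0$, and \textbf{C.1} gives $L(\tau,y,v)\le\rho(\tau)$. The function equal to $0$ on $\Omega$ is tame, with $\nu=0$. We can therefore apply Corollary \ref{forward} to it, with the time reversal of the Hamiltonian $h(\tau,y,-p)+\rho(\tau)(1+|y|)$. Reversing the resulting arc gives $\xi:[s,t]\to\Omega$ with $\xi(t)=x$ and
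\[
\int_s^tL(\tau,\xi,\xi')\,d\tau\le\int_s^t\rho(1+|\xi|)\le\omega .
\]
So $(x,z)\in E(t)$ implies $(\xi(s),z+\omega)\in E(s)$. Altogether $d_K(s,t)\le C_K\int_s^t\rho$ for every compact $K$, which proves (iii).\qed

\section*{Appendix}

We prove uniqueness for $\Omega=\R^n$. Here \textbf{C.1} is void and \eqref{growth} may fail, so we truncate $h$ in time. Let $u_1,u_2\in\Epi$ be weak epigraphical solutions satisfying \eqref{van} and \eqref{N}. As shown above, they and their time reversals are tame over $\R^n$. Fix $(a,x)$ with $u_1(a,x)<+\infty$, and take $b>a$ so large that $u_1(b,\cdot)$ and $u_2(b,\cdot)$ are bounded.

Let $V(t)$ be the sum of the $\dH$-variations of the two tubes on $[a,t]$. If $V'(t)$ is finite, the contingent cone to $\epi u_i$ at any point with time coordinate $t\in]a,b[$ contains vectors $(\pm1,W_\pm)$ with $|W_\pm|\le V'(t)$. Hence $|p_t|\le V'(t)(1+|p_x|)$ on $\partial u_i(t,y)$.

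Let $S_k=\{t\in[a,b]\mid\sigma_P(t)+|h(t,0,0)|>k\}$ and $\gamma_k=V'\mathbf 1_{S_k}$, so that $\int_a^b\gamma_k\to0$. Define $h_k=h$ for $t\notin S_k$, and $h_k=V'(t)(1+|p|)$ for $t\in S_k$. By \textbf{H.2}, $h_k$ satisfies \eqref{growth} for some integrable $\rho$. For a.e.\ $t$ and $i=1,2$,
\[
h_k(t,y,-p_x)-2\gamma_k(t)(1+|p_x|)\le p_t\le h_k(t,y,-p_x)\quad\text{on }\partial u_i(t,y).
\]
Corollary \ref{forward} gives an arc $\xi$ with $\xi(a)=x$ and $u_1(b,\xi(b))+\int_a^b\ell\le u_1(a,x)$, where $\ell=h_k^*(\cdot,\xi,\xi')$ is integrable.

We follow $\xi$ backward with $u_2$. Given $\delta>0$, put
\[
d=2\Big(\delta+\int_a^b\gamma_k\Big)\exp\int_a^b\sigma,\qquad\beta=|\ell|+|\xi'|+2\gamma_k+d\,\sigma .
\]
Choose $b=t_0>\dots>t_J=a$ with $\int_{I_j}\beta<\delta$ on each $I_j=[t_{j+1},t_j]$. Set $d_0=2\delta$ and $d_{j+1}=d_j+\int_{I_j}(2\gamma_k+d_j\sigma)$, so that $d_j\le d$. Starting from $x_0=\xi(b)$, apply Lemma \ref{mvi} to $u_2$ in reversed time on $I_j\times B(x_j,\delta)$, with
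\[
g=\ell-\ps p{\xi'}+(2\gamma_k+d_j\sigma)(1+|p|).
\]
As in \eqref{step}, induction gives
\[
|x_j-\xi(t_j)|\le d_j-2\delta,\qquad u_2(t_j,x_j)\le u_2(b,\xi(b))+\int_{t_j}^b\ell+d_j .
\]
The first bound ensures that $|y-\xi(s)|\le d_j$ on $I_j\times B(x_j,\delta)$, which gives \eqref{super} for the next step. Therefore $|x_J-x|\le d$ and
\[
u_2(a,x_J)\le u_1(a,x)+\sup|u_1(b,\cdot)|+\sup|u_2(b,\cdot)|+d .
\]
Let $\delta\to0$ and $k\to\infty$, and then $b\to+\infty$. Lower semicontinuity and \eqref{van} give $u_2\le u_1$. By symmetry, $u_1=u_2$.\qed

\begin{thebibliography}{99}

\bibitem{BJ} E. N. Barron, R. Jensen, Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians, Comm. Partial Differential Equations 15 (1990), 1713--1742.

\bibitem{B} V. Basco, Weak epigraphical solutions to Hamilton-Jacobi-Bellman equations on infinite horizon, arXiv:2208.08720 (2022). Statements and numbering refer to this version.

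\bibitem{Brep} V. Basco, Representation of weak solutions of convex Hamilton-Jacobi-Bellman equations on infinite horizon, arXiv:2208.08725.

\bibitem{BF} V. Basco, H. Frankowska, Hamilton-Jacobi-Bellman equations with time-measurable data and infinite horizon, NoDEA Nonlinear Differential Equations Appl. 26 (2019), article 7.

\bibitem{CC} P. Cannarsa, P. Cardaliaguet, H\"older estimates in space-time for viscosity solutions of Hamilton-Jacobi equations, arXiv:0903.5197.

\bibitem{CV} C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{CLe} F. H. Clarke, Yu. S. Ledyaev, Mean value inequalities, Proc. Amer. Math. Soc. 122 (1994), 1075--1083.

\bibitem{CL} M. G. Crandall, P.-L. Lions, Viscosity solutions of Hamilton-Jacobi equations, Trans. Amer. Math. Soc. 277 (1983), 1--42.

\bibitem{F} H. Frankowska, Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations, SIAM J. Control Optim. 31 (1993), 257--272.

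\bibitem{FM} H. Frankowska, M. Mazzola, Discontinuous solutions of Hamilton-Jacobi-Bellman equation under state constraints, Calc. Var. Partial Differential Equations 46 (2013), 725--747.

\bibitem{FPR} H. Frankowska, S. Plaskacz, T. Rze\.zuchowski, Measurable viability theorems and the Hamilton-Jacobi-Bellman equation, J. Differential Equations 116 (1995), 265--305.

\bibitem{H} E. Hopf, Generalized solutions of non-linear equations of first order, J. Math. Mech. 14 (1965), 951--973.

\bibitem{MP} A. Misztela, S. Plaskacz, Stable representations of Hamilton-Jacobi-Bellman equations with infinite horizon, arXiv:2602.14156 (2026).

\bibitem{R} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.

\bibitem{Sa} S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne 7, 1937.

\bibitem{S} A. I. Subbotin, On a property of the subdifferential, Math. USSR-Sb. 74 (1993), 63--78.

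\end{thebibliography}
\end{document}
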